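# Two Worst-Case Limits on Testing Causal Effects with Dependent and Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables analyses are often made robust by allowing some of the $L$ candidate instruments to be invalid. With independent instruments, the tests of Kang, Lee, Cai and Small allow up to $L-1$. We ask how far this extends to dependent instruments, where a confounded instrument can be a collider. We use a Normal linear model whose instrument covariance is within $\rho$ of the identity in spectral norm. Invalid instruments are counted in the causal graph, and tests must hold their level whatever the instrument strength.

First, we find how many invalid instruments it takes, for the worst covariance, to reproduce exactly the data from $L$ valid, equally strong instruments under a different causal effect. If $\rho\log L\to\kappa$, the number is asymptotic to $L\cos^2(\kappa/\pi)$ for $\kappa<\pi^2/2$ and equals $L^{\pi^2/(2\kappa)+o(1)}$ for larger finite $\kappa$. For fixed $\rho$, it is asymptotic to $\log L/\log(1/\lambda)$, where $\lambda$ is the modular lambda function at the nome $(1-\rho)/(1+\rho)$.

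Second, for fixed $\rho$ and sample size at least $2L$, we consider $s\ge1$ invalid instruments, with $s$ at most a fixed fraction of that number. The worst-case noncentrality needed to detect an effect is then of order $\lambda^{-s}\log L$, and a test based on one regression attains it.

Keywords: Cholesky factor; Collider bias; Instrumental variable; Invalid instrument; Minimax test; Sensitivity analysis.

## 1 Introduction

An instrument identifies the effect of an exposure on an outcome if it (A1) is related to the exposure, (A2) affects the outcome only through the exposure, and (A3) shares no unmeasured cause with the outcome. Because (A2) and (A3) are doubtful in applications such as Mendelian randomization, many methods assume only a bound on the number of candidates that violate them. Examples are Kang et al. (2016) and Guo (2023); see Kang et al. (2024) for a review.

Kang et al. (2020) took this idea to its extreme. Their union confidence interval and their collider bias test need only one valid instrument among $L$, and they treat the bound as a sensitivity parameter. The collider bias test assumes independent instruments, and its authors suggest that dependence could be handled by a more complicated null hypothesis. The union interval permits dependence, but it defines validity by a regression coefficient. Under dependence, one confounded instrument can make all of these coefficients nonzero.

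The closest earlier work is Apfel and Windmeijer (2026), building on Masten and Poirier (2021). They show that a correlated invalid instrument may be a confounder, which should be adjusted for, or a collider, which should not, and they take a union over these patterns. Hartford et al. (2020) also discuss dependent candidates. Sharp lower bounds are available for the related mean-shift model with independent coordinates (Kotekal and Gao, 2024; Wang et al., 2026). We know of no result on how many invalid instruments can be tolerated at a given level of dependence.

We give two such results for the Normal linear model, both in the worst case over covariances within $\rho$ of the identity. They concern the situation most favorable to the investigator, in which all instruments are in fact valid and equally strong. As with the Anderson–Rubin test, no relevance condition is imposed under the null.

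The first result locates the point at which every sensitivity analysis breaks down. Nearly all instruments can be allowed to be invalid if and only if $\rho\log L\to0$, and no positive fraction can once $\rho\log L$ reaches $\pi^2/2$. For fixed $\rho>0$, only logarithmically many can, and we find the constant. The second result shows that, for fixed $\rho$ and before breakdown, the required sample size grows exponentially in the number of invalid instruments allowed. We identify the base of the exponential.

Several ingredients are borrowed. The logarithmic sensitivity of Cholesky factors is known (Edelman and Mascarenhas, 1995; see also arXiv:2612.41112), and one of our lower bounds follows from the sharp norm of triangular truncation (Angelos et al., 1992). Larson's (1985) theorem on similarities of nests suggested that weak dependence could have large effects. We also use Schwarz's conformal map of an ellipse (Nehari, 1952) and the inequality of Crouzeix and Palencia (2017). The new steps are the exponential bound in Theorem 3.1, the construction that attains it, and their statistical consequences.

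## 2 Setup

### 2.1 Notation

We observe $n$ independent copies of $(Y,D,\mathbf Z)$, where $Y$ is the outcome, $D$ is the exposure and $\mathbf Z\in\mathbb R^L$ holds the instruments. Let $\boldsymbol\Sigma=\operatorname{cov}(\mathbf Z)$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathbf 1$ for a vector of ones, and $\mathbf b_B$ for the entries of $\mathbf b$ in a set $B$. The symbol $\pi$ always denotes the constant. Given an ordering of a centered Normal vector, the *innovation* $e_j$ of coordinate $j$ is its population residual on the coordinates before it.

We assume $\|\boldsymbol\Sigma-\mathbf I\|\le\rho<1$. Up to a common scale, this says that $\boldsymbol\Sigma$ has condition number at most $(1+\rho)/(1-\rho)$. The variances need not be exactly one. For $\rho>0$, define

$$q=\frac{1-\rho}{1+\rho},\qquad \lambda=16q\prod_{j\ge1}\left(\frac{1+q^{2j}}{1+q^{2j-1}}\right)^8\in(0,1).$$

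Thus $k=\sqrt\lambda$ is the elliptic modulus with nome $q$.

### 2.2 Model and Definition of Valid Instruments

Consider the structural equations

$$\mathbf Z=\mathbf A\mathbf Z+\boldsymbol\nu,\qquad D=\mathbf Z^T\boldsymbol\gamma^*+\xi,\qquad Y=\mathbf Z^T\boldsymbol\phi^*+D\beta^*+U.\tag{1}$$

The matrix $\mathbf A$ describes an unknown directed acyclic graph among the instruments. The vector $(\boldsymbol\nu,\xi,U)$ is centered, nondegenerate and Normal, with $\xi$ independent of $\boldsymbol\nu$. The causal effect is $\beta^*$.

**Definition 2.1.** Instrument $j$ is *valid* if every directed path from $Z_j$ to $Y$ passes through $D$, and $\nu_j$ is independent of $(\boldsymbol\nu_{-j},U)$. Otherwise it is *invalid*.

These are (A2) and (A3), with (A3) read as saying that $Z_j$ is randomized given its parents; compare the conditional instruments of Brito and Pearl (2002).

Let $\mathcal P(\beta_0,s,\rho)$ be the set of laws from (1) with $\beta^*=\beta_0$, at most $s$ invalid instruments and $\|\boldsymbol\Sigma-\mathbf I\|\le\rho$. A test of $H_0:\beta^*=\beta_0$ has *level* $\alpha$ if it rejects with probability at most $\alpha$ throughout this set. The sensitivity parameter of Kang et al. (2020) is $\bar s=s+1$.

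**Lemma 2.1.** *A centered nondegenerate Normal law with $\|\boldsymbol\Sigma-\mathbf I\|\le\rho$ belongs to $\mathcal P(\beta_0,s,\rho)$ if and only if, in some ordering of the instruments, $E(Y-D\beta_0\mid\mathbf Z)$ is a linear combination of at most $s$ innovations.*

All proofs are in the Appendix. Independent instruments are their own innovations, so in that case the lemma gives the sparse regression model of Kang et al. (2020). Under dependence, their model is the part of ours in which the invalid instruments come first. Their coverage theorem holds under their own definition, and nothing below contradicts it.

We call a law *favorable* if all instruments are valid, $\boldsymbol\gamma^*=\gamma_0\mathbf 1$ with $\gamma_0\ne0$, and $\|\boldsymbol\Sigma-\mathbf I\|\le\rho$. Judging a sensitivity analysis by its power when there is no bias follows Rosenbaum (2004).

## 3 Limit 1: The Number of Invalid Instruments

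### 3.1 Motivation With One Invalid Instrument

Let $Z_1,\ldots,Z_{L-1}$ be independent standard Normal variables, and let

$$Z_L=\rho(L-1)^{-1/2}\sum_{j<L}Z_j+\nu_L,\qquad \operatorname{var}(\nu_L)=1-\rho^2.$$

Take $\beta^*=0$, $\boldsymbol\phi^*=\mathbf 0$ and $\boldsymbol\gamma^*=\mathbf 1$. Let $U$ equal $-\rho^{-1}\sqrt{L-1}\,\nu_L$ plus independent noise. Only $Z_L$ is invalid. It is a collider, and

$$E(Y\mid\mathbf Z)=Z_1+\cdots+Z_{L-1}-\rho^{-1}\sqrt{L-1}\,Z_L.$$

Every valid instrument appears to report an effect of one. The Anderson–Rubin union test therefore rejects the true null with probability tending to one, for every $\bar s\le L$.

Here the collider reveals itself through a coefficient of order $\sqrt L$. But a second collider can cancel that coefficient at the price of a smaller one, and the process can be repeated. The next theorem gives the exact exponential rate at which the evidence can be hidden.

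**Theorem 3.1.** *Let $0<\rho<1$, $\|\boldsymbol\Sigma-\mathbf I\|\le\rho$ and $C_\rho=20\rho^{-2}q^{-1/2}$. Suppose that, in some ordering, $\mathbf Z^T\mathbf b$ is a combination of the innovations in a set $B$ with $|B|\le s$. Then*

$$\|\mathbf b\|\le C_\rho\lambda^{-s/2}\|\mathbf b_B\|,\qquad \|\mathbf b\|\le\frac{C_\rho}{1-k}\lambda^{-s/2}\max_{j\in B}|b_j|.\tag{2}$$

*For fixed $\rho$, both bounds are attained up to a constant factor for all $s\ge1$ and $L\ge2s$.*

### 3.2 The Breakdown Number

Define $s_L(\rho)$ as the smallest $s$ such that $\mathbf 1^T\mathbf Z$ is a combination of $s$ innovations, for some ordering and some $\boldsymbol\Sigma$ with $\|\boldsymbol\Sigma-\mathbf I\|\le\rho$. Note that $s_L(0)=L$.

**Theorem 3.2.** *(i) If $s\ge s_L(\rho)$, there is a covariance $\boldsymbol\Sigma$ with $\|\boldsymbol\Sigma-\mathbf I\|\le\rho$ for which every favorable law belongs to $\mathcal P(\beta_0,s,\rho)$ for every $\beta_0$. At these laws, and for every $n$, each level $\alpha$ test has power at most $\alpha$. Each confidence set obtained by inverting such tests has infinite expected length.*

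*(ii) If $s<s_L(\rho)$, there is a level $\alpha$ test whose power tends to one as $n\to\infty$ at every favorable law with $\beta^*\ne\beta_0$.*

So $s_L(\rho)$ is the largest value of $\bar s$ at which a sensitivity analysis can be informative for every covariance in the class. Our main result evaluates it.

**Theorem 3.3.** *Let $L\to\infty$.*

*(a) If $\rho\log L\to\kappa\in[0,\pi^2/2)$, then*
$$s_L(\rho)/L\to\cos^2(\kappa/\pi).$$

*(b) If $\rho\log L\to\kappa\in[\pi^2/2,\infty)$, then*
$$\log s_L(\rho)/\log L\to\pi^2/(2\kappa).$$

*(c) If $\rho\in(0,1)$ is fixed, then*
$$s_L(\rho)/\log L\to1/\log(1/\lambda).$$

The examples behind the upper bounds have no direct effects on the outcome. They alternate blocks of valid and confounded instruments along the causal order. In (c), the valid blocks grow geometrically and all but one of the confounded blocks is a single instrument.

The constant in (c) is very sensitive to $\rho$:

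| $\rho$ | Condition number | $\lambda$ | $1/\log(1/\lambda)$ |
|---|---|---|---|
| 0.5 | 3 | 0.998 | about 500 |
| 0.8 | 9 | 0.836 | 5.6 |
| 0.9 | 19 | 0.571 | 1.8 |

## 4 Limit 2: The Sample Size Before Breakdown

### 4.1 Procedure

The test behind Theorem 3.2(ii) searches over all orderings. Given the bound $\rho$, Theorem 3.1 lets us avoid that search.

Write $E(Y-D\beta_0\mid\mathbf Z)=\mathbf Z^T\mathbf b$ and fit this regression by least squares. Form the usual $t$ intervals $I_0$ for $\mathbf 1^T\mathbf b/\sqrt L$ and $I_j$ for $b_j$, $j=1,\ldots,L$, each with error probability $\alpha/(L+1)$. Reject $H_0$ if

$$\min_{y\in I_0}|y|>\frac{C_\rho}{1-k}\lambda^{-s/2}\max_{1\le j\le L}\ \max_{y\in I_j}|y|.\tag{3}$$

The test rejects when the association is spread too evenly to come from $s$ invalid instruments.

### 4.2 Optimality

At a favorable law, let

$$\Lambda=\frac{nL\gamma_0^2(\beta^*-\beta_0)^2}{\operatorname{var}(Y-D\beta_0\mid\mathbf Z)}.$$

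This is the population Anderson–Rubin noncentrality, up to a factor between $1-\rho$ and $1+\rho$.

**Theorem 4.1.** *Fix $\rho\in(0,1)$ and $\alpha\in(0,1/4)$. There are constants $c,C>0$ such that the following hold whenever $s\ge1$, $n\ge2L$ and $L\lambda^s\ge C$.*

*(i) Test (3) has level $\alpha$. Its power is at least $1-2\alpha$ at every favorable law with $\Lambda\ge C\lambda^{-s}\log L$.*

*(ii) There is a favorable law with $\Lambda=c\lambda^{-s}\log(L\lambda^s)$ at which every level $\alpha$ test has power at most $2\alpha$, even if $\boldsymbol\Sigma$ is known.*

If $s\le(1-\epsilon)\log L/\log(1/\lambda)$ for a fixed $\epsilon>0$, the bounds match and the minimax noncentrality is of order $\lambda^{-s}\log L$. By contrast, in the model of Kang et al. (2020), adjusting for any $s$ instruments leaves a population noncentrality of at least $(1-\rho)(1-s/L)\Lambda$.

## 5 Discussion

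We have determined how far the tolerance of $L-1$ invalid instruments extends beyond independence. The results are worst-case statements, and three restrictions should be kept in mind.

First, the examples need correlation spread over many pairs of instruments. Suppose instead that each row of $\boldsymbol\Sigma-\mathbf I$ has absolute sum at most $\rho<1/2$. The coefficients of each instrument on its predecessors then have $\ell_1$ norm at most $\eta=\rho/(1-\rho)$. If $\mathbf 1^T\mathbf Z=\sum_{j\in B}a_je_j$, then $|B|\ge(1-\eta)\|\mathbf a\|_1$ and $L\le(1+\eta)\|\mathbf a\|_1$. Hence $|B|\ge(1-2\rho)L$, and a linear tolerance survives.

Second, the examples rely on cancellation, as in Robins et al. (2003). In the mimicking model, each valid instrument has first-stage coefficient $\gamma_0$ but zero total effect on the exposure. Requiring total effects to be merely nonzero does not help, since a small perturbation of $\boldsymbol\gamma^*$ achieves this and barely changes the law of the sample. A quantitative lower bound on total effects would exclude the examples, but it is not implied by strong first-stage coefficients.

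Third, the constant in (3) is not optimized. The test establishes the rate and would be conservative in practice.

## A Appendix

### A.1 Three Lemmas

We use standard facts on elliptic functions (Whittaker and Watson, 1927, Chapters 21–22). Let $K$ and $K'$ be the complete elliptic integrals for the modulus $k$, so that $q=e^{-\pi K'/K}$. The function $\operatorname{sn}$ is odd, with $\operatorname{sn}(v+2K)=-\operatorname{sn}v$ and $\operatorname{sn}K=1$. In the strip $|\operatorname{Im}v|<K'$ it is analytic, with zeros only at $2K\mathbb Z$, all simple. On $|\operatorname{Im}v|=K'/2$ its absolute value is $k^{-1/2}$. Finally, as $\rho\to0$,

$$K\sim\frac{\pi^2}{4\rho},\qquad \log(1-k)\sim-\frac{\pi^2}{2\rho}.\tag{4}$$

Let $\Omega=\{w\in\mathbb C:|w|+|1-w|\le(1-\rho^2)^{-1/2}\}$, an ellipse with foci $0$ and $1$.

**Lemma A.1** (Schwarz's map). *The formula $\zeta(\cos^2\theta)=k\operatorname{sn}^2(2K\theta/\pi)$ defines a function that is analytic near $\Omega$ and maps $\Omega$ homeomorphically onto the closed unit disc. It satisfies $\zeta(1)=0$ and $\zeta(0)=k$.*

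*Proof.* We have $|\cos\theta|^2+|\sin\theta|^2=\cosh(2\operatorname{Im}\theta)$. So $\cos^2$ maps the strip $|\operatorname{Im}\theta|\le\frac14\log(1/q)=\pi K'/(4K)$ onto $\Omega$. The right side of the formula is even, $\pi$-periodic and analytic on a wider strip, so it is an analytic function of $\cos^2\theta$. This function has absolute value one on $\partial\Omega$, and its only zero is a simple one at $1$. The argument principle shows that it is a bijection onto the disc. Taking $\theta=\pi/2$ gives $\zeta(0)=k$. ∎

The next lemma is the main construction. For $0<z<k$, set

$$\theta(z)=\frac{\pi}{2K}\int_0^{\sqrt{z/k}}\frac{dy}{\sqrt{(1-y^2)(1-k^2y^2)}},\qquad \varphi(z)=\frac{\tan\theta(z)}{\sqrt z}\sqrt{\frac{1-kz}{k-z}}.\tag{5}$$

A subscript $t$ on a power series denotes its coefficient of $z^t$.

**Lemma A.2.** *The function $\varphi$ is a power series with*

$$\varphi_t\ge\frac{\pi k^{-t}}{2K(2t+1)^2},\tag{6}$$

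*and $\varphi_t\asymp k^{-t}$ for fixed $\rho$. For each $m\ge1$, there is a centered Normal vector $\mathbf X=(V_{m-1},W_{m-1},\ldots,V_0,W_0)$ whose covariance has eigenvalues in $[1-\rho,1+\rho]$ and which has the following property. For every real power series $g$, the variable*

$$\sum_{t<m}\{g_tW_t+(g\varphi)_tV_t\}\tag{7}$$

*is a combination of the innovations of $W_0,\ldots,W_{m-1}$ in the displayed order.*

*Proof.* Let $h=\zeta^{-1}$ and $\omega(z)=(k-z)/(1-kz)$. The functions $h/\omega$ and $(1-h)/z$ are analytic in the disc, continuous and zero-free on its closure, and positive on $[-1,1]$. Using square roots that are positive there, define a $2\times2$ matrix function $F$ by

$$F_{22}=\sqrt{h/\omega},\qquad F_{11}=\omega F_{22},\qquad F_{21}=\sqrt{(1-h)/z},\qquad F_{12}=-zF_{21}.$$

Its Taylor coefficients are real, and $\det F=h+(1-h)=1$. On the unit circle,

$$\sum_{i,j}|F_{ij}|^2=2(|h|+|1-h|)=q^{1/2}+q^{-1/2}.$$

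So the singular values of $F$ on the circle are $q^{\pm1/4}$. Both $F$ and $F^{-1}$ are therefore analytic in the disc with norm at most $q^{-1/4}$.

Let $\mathbf F_m$ be the matrix of multiplication by $F$ on pairs of polynomials modulo $z^m$. Label the coefficients of the two polynomials by $W_t$ and $V_t$, and list them as $W_0,V_0,W_1,V_1,\ldots$. Since $F_{12}(0)=0$, the matrix $\mathbf F_m$ is lower triangular. Its inverse is multiplication by $F^{-1}$ modulo $z^m$. By Parseval's identity, both have norm at most $q^{-1/4}$.

Give $\widetilde{\mathbf X}=(W_0,V_0,W_1,V_1,\ldots)$ the covariance $\sqrt{1-\rho^2}\,(\mathbf F_m\mathbf F_m^T)^{-1}$. Its eigenvalues lie in $[1-\rho,1+\rho]$. The entries of $\mathbf F_m^T\widetilde{\mathbf X}$ are uncorrelated, and the $i$th involves only coordinates $i,i+1,\ldots$, with a nonzero coefficient on coordinate $i$. They are therefore multiples of the innovations in the reverse order, which is the order of $\mathbf X$.

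For $0<z<k$ we have $h(z)=\cos^2\theta(z)$, so $\varphi=F_{21}/F_{11}$. The coefficient vector of (7) is thus $\mathbf F_m$ applied to the pair $(g/F_{11},0)$. This proves the claim about (7).

For (6), note that $\tan$ has nonnegative Taylor coefficients, and so does

$$\sqrt{\frac{1-kz}{k-z}}=k^{-1/2}\exp\Big\{\sum_{t\ge1}\frac{k^{-t}-k^t}{2t}z^t\Big\}.$$

Hence $\varphi$ dominates $(\pi/2K)z^{-1/2}\arcsin\sqrt{z/k}$ coefficientwise. The bound $\binom{2t}{t}4^{-t}\ge1/(2t+1)$ now gives (6). Finally, the only singularity of $F_{21}/F_{11}$ in the open unit disc is a simple pole at $k$. So the positive sequence $k^t\varphi_t$ has a nonzero limit. ∎

The last lemma turns unequal weights into equally strong instruments.

**Lemma A.3.** *Let $\mathbf X$ be centered Normal with covariance eigenvalues in $[1-\rho',1+\rho']$, and let $\epsilon>0$ satisfy $\rho'+2\epsilon<1$. Let $G_i>0$ satisfy $\sum_iG_i^2=L$, with each $G_i^2$ either equal to $1$ or at least $1+1/\epsilon$. If $\sum_iG_iX_i$ is a combination of the innovations in a set $J$, then*

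$$s_L(\rho'+2\epsilon)\le\sum_{i\in J}\lceil G_i^2\rceil.$$

*Proof.* Round each $G_i^2$ up or down to an integer $L_i$, so that $\sum_iL_i=L$. Then $|G_i^2/L_i-1|\le\epsilon$. Replace $X_i$ by a block of $L_i$ instruments

$$(G_i/L_i)X_i\mathbf 1+\mathbf R_i,\qquad \mathbf R_i\sim N(\mathbf 0,\mathbf I-\mathbf 1\mathbf 1^T/L_i),\tag{8}$$

where the $\mathbf R_i$ are independent of each other and of $\mathbf X$. Keep the order of the blocks.

Then $\mathbf 1^T\mathbf Z=\sum_iG_iX_i$. Each eigenvalue of $\boldsymbol\Sigma$ is either $1$ or an eigenvalue of the covariance of $(G_iL_i^{-1/2}X_i)_i$, so $\|\boldsymbol\Sigma-\mathbf I\|\le\rho'+2\epsilon$. The innovation of $X_i$ lies in the span of the blocks up to $i$ and is uncorrelated with the earlier blocks. It is therefore a combination of the innovations of the instruments in block $i$. ∎

### A.2 Proofs of the Main Results

**Proof of Lemma 2.1.** Take a model in $\mathcal P(\beta_0,s,\rho)$ and a topological ordering of its instruments. If $j$ is valid, then $\nu_j$ is independent of the predecessors of $Z_j$, so $e_j=\nu_j$. In

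$$Y-D\beta_0=\boldsymbol\phi^{*T}(\mathbf I-\mathbf A)^{-1}\boldsymbol\nu+U,$$

the path condition makes the coefficient of $\nu_j$ in the first term zero. Hence $\operatorname{cov}(Y-D\beta_0,e_j)=0$. The innovations are an orthogonal basis for the span of $\mathbf Z$, which proves one direction.

Conversely, let $\mathbf A$ hold the regressions on predecessors in the given ordering, so that $\nu_j=e_j$. Set $\boldsymbol\phi^*=\mathbf 0$, $\xi=D-E(D\mid\mathbf Z)$ and $U=Y-D\beta_0$. Every instrument whose innovation is absent from the combination is then valid. ∎

**Proof of Theorem 3.1.** Work in the complex span of the instruments, with $\langle f,g\rangle=E(f\bar g)$. Let $Q$ be the oblique projection $\mathbf Z^T\mathbf b\mapsto\mathbf Z_B^T\mathbf b_B$. The numerical range of an operator $H$ is $\{\langle Hf,f\rangle:\|f\|=1\}$.

*Step 1: the numerical range of $Q$ lies in $\Omega$.* This follows from Wielandt's inequality and the elliptical range theorem; we give a direct argument. Let $f$ and $g$ lie in the spans of $\mathbf Z_B$ and $\mathbf Z_{B^c}$. The coefficient vectors of $f+g$ and $f-g$ have equal length, so $q\|f+g\|^2\le\|f-g\|^2$. Applying this to unit vectors with a nonnegative inner product gives $|\langle f,g\rangle|\le\rho\|f\|\|g\|$ in general.

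Now suppose $\|f+g\|=1$ and put $w=\langle f,f+g\rangle$. Then $2w-1=x+iy$, where $x=\|f\|^2-\|g\|^2$ and $y=2\operatorname{Im}\langle f,g\rangle$. Let $S=\|f\|^2+\|g\|^2$ and $R=2\operatorname{Re}\langle f,g\rangle$. We have $S+R=1$ and $R^2+y^2\le\rho^2(S^2-x^2)$. Therefore

$$(1-\rho^2)(x^2+y^2/\rho^2)\le(1-\rho^2)(S^2-R^2/\rho^2)=1-(\rho S+R/\rho)^2\le1,$$

which says that $w\in\Omega$.

*Step 2: a triangular compression.* List $B$ as $j_1,j_2,\ldots$ in the given ordering, and let $\mathcal E_i$ be the span of $e_{j_1},\ldots,e_{j_i}$. Let $\Pi$ be the orthogonal projection onto $\mathcal E_{|B|}$, and let $H$ be the restriction of $\Pi Q$ to that space.

The variable $Qe_{j_i}-e_{j_i}$ involves only instruments before $j_i$. Hence $(H-I)\mathcal E_i\subseteq\mathcal E_{i-1}$. The restriction $H_i$ of $H$ to $\mathcal E_i$ thus satisfies $(H_i-I)^i=0$. By Step 1, its numerical range lies in $\Omega$.

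*Step 3: the inverse.* The function $\psi(w)=\{1-(\zeta(w)/k)^i\}/w$ is analytic near $\Omega$, because $\zeta(0)=k$. Since $\zeta(1)=0$, we have $\zeta(H_i)^i=0$, and so $\psi(H_i)=H_i^{-1}$.

Crouzeix and Palencia (2017) prove that, for any matrix $H$ and any $\psi$ analytic near its numerical range, $\|\psi(H)\|$ is at most $1+\sqrt2$ times the maximum of $|\psi|$ on that range. On $\partial\Omega$,

$$|w|\ge\tfrac12\{(1-\rho^2)^{-1/2}-1\}\ge\rho^2/4.$$

The maximum principle then gives $\|H_i^{-1}\|\le20\rho^{-2}k^{-i}$.

*Step 4: conclusion.* For $u=\mathbf Z^T\mathbf b$,

$$u=H^{-1}\Pi(\mathbf Z_B^T\mathbf b_B)=\sum_ib_{j_i}H_i^{-1}\Pi Z_{j_i},$$

since $\Pi Z_{j_i}\in\mathcal E_i$. The first expression and the eigenvalue bounds on $\boldsymbol\Sigma$ give the first inequality in (2). The second expression and $\sum_{i\le s}k^{-i}\le k^{-s}/(1-k)$ give the second.

For sharpness, take $m=s$ and $g=1$ in Lemma A.2, and add $L-2s$ independent instruments with coefficient zero. Then $\mathbf b_B$ has one nonzero entry, equal to $1$, while $\|\mathbf b\|\ge\varphi_{s-1}\asymp\lambda^{-s/2}$. ∎

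**Proof of Theorem 3.2.** At a favorable law, $E(Y-D\beta_0\mid\mathbf Z)=(\beta^*-\beta_0)\gamma_0\mathbf 1^T\mathbf Z$. For (i), take a covariance attaining $s_L(\rho)$ and apply Lemma 2.1. The confidence set then contains each real $\beta_0$ with probability at least $1-\alpha$. By Fubini's theorem, its expected length is infinite.

For (ii), consider each ordering and each $j$. Compute the $t$ test for $Z_j$ in the regression of $Y-D\beta_0$ on $Z_j$ and its predecessors. By Normality, this is an exact test of $\operatorname{cov}(Y-D\beta_0,e_j)=0$. Reject $H_0$ if, in every ordering, more than $s$ of these tests are significant at level $\alpha/L$.

Lemma 2.1 and Bonferroni's inequality give level $\alpha$. At a favorable alternative, every ordering has at least $s_L(\rho)>s$ nonzero covariances, so the test is consistent. ∎

**Proof of Theorem 3.3.** *Lower bound in (a).* Fix the ordering. Write $\mathbf I+t(\boldsymbol\Sigma-\mathbf I)=\mathbf T_t\mathbf T_t^T$ for $0\le t\le1$, where $\mathbf T_t$ is the lower triangular Cholesky factor. Differentiating gives

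$$\mathbf T_t^{-1}\dot{\mathbf T}_t+(\mathbf T_t^{-1}\dot{\mathbf T}_t)^T=\mathbf T_t^{-1}(\boldsymbol\Sigma-\mathbf I)\mathbf T_t^{-T}.$$

So $\mathbf T_t^{-1}\dot{\mathbf T}_t$ is the lower triangle, with its diagonal halved, of a matrix of norm at most $\rho/(1-\rho)$.

Angelos et al. (1992) show that taking the lower triangle, as a map on $L\times L$ matrices with the spectral norm, has norm $\tau_L\sim\pi^{-1}\log L$. The vector $\mathbf a_t=\mathbf T_t^T\mathbf 1$ satisfies $\dot{\mathbf a}_t=(\mathbf T_t^{-1}\dot{\mathbf T}_t)^T\mathbf a_t$. Hence the angle between $\mathbf a_0=\mathbf 1$ and $\mathbf a_1$ is at most

$$(\tau_L+\tfrac12)\rho/(1-\rho)\to\kappa/\pi.$$

The entries of $\mathbf a_1$ are the coefficients of $\mathbf 1^T\mathbf Z$ on the standardized innovations. If only $s$ of them are nonzero, the cosine of that angle is at most $\sqrt{s/L}$. This gives the bound.

*Lower bounds in (b) and (c).* Put $\mathbf b=\mathbf 1$ and $s=s_L(\rho)$ in (2). For fixed $\rho$, the second inequality gives $s\ge\log L/\log(1/\lambda)-O(1)$.

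In case (b), the first inequality gives $L\le C_\rho^2\lambda^{-s}s$. So either $s\ge L/(eC_\rho^2)=L^{1-o(1)}$ or $s\ge1/\log(1/\lambda)$. By (4), the last quantity is $L^{\pi^2/(2\kappa)+o(1)}$.

*Upper bound in (c).* Fix $0<\rho'<\rho$ and $\epsilon=(\rho-\rho')/2$. Apply Lemma A.2 with $\rho'$, and in this part let $k$ and $\lambda$ refer to $\rho'$. Take $g=x+z+z^2+\cdots$ with $x\ge1$. The weights in (7) are

$$x\ \text{ on }W_0,\qquad 1\ \text{ on }W_1,\ldots,W_{m-1},\qquad (g\varphi)_t\asymp xk^{-t}\ \text{ on }V_t.\tag{9}$$

Their sum of squares is continuous in $x$ and of order $x^2\lambda^{-m}$. Whenever $L\lambda^m$ exceeds a constant, we can therefore choose $x$ to make that sum equal to $L$, and then

$$x^2\asymp L\lambda^m.\tag{10}$$

Take $m=\lfloor\log(L/C_1)/\log(1/\lambda)\rfloor$ for a large constant $C_1$. Then $x=O(1)$ and the weights satisfy Lemma A.3. So $s_L(\rho)\le m+O(1)$. Let $L\to\infty$, and then let $\rho'\uparrow\rho$.

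*Upper bounds in (a) and (b).* The case $\kappa=0$ is trivial. Otherwise set $\epsilon=(\log L)^{-2}/2$ and $\rho'=\rho-2\epsilon$, so that $\rho'\log L\to\kappa$. Apply Lemma A.2 with $\rho'$, and let $k$, $K$ and $q$ refer to $\rho'$. Put

$$f_t=\varphi_0+\cdots+\varphi_t,\qquad S_m=\sum_{t<m}(1+f_t^2).$$

Compare coefficients of $z^m$ in $F_{11}(z)\sum_tf_tz^t=F_{21}(z)/(1-z)$. We have $F_{11}(0)=\sqrt k$, and the coefficient sequences of $F_{11}$ and $F_{21}$ have Euclidean norm at most $q^{-1/4}$. The Cauchy–Schwarz inequality gives

$$\sqrt k\,f_m\le q^{-1/4}\big(\sqrt{m+1}+\sqrt{S_m}\big).$$

Since $k,q\to1$, it follows that $S_{m+1}=O(S_m)$ uniformly in $m\ge1$, and that $S_1=O(1)$.

Let $m$ be the largest integer with $S_m\le L/(\log L)^5$, and set $r=L/S_m\asymp(\log L)^5$. With $g=\sqrt r/(1-z)$, the squared weights in (7) are $r$ and $rf_t^2$, and they sum to $L$. By (4) and (6), each is at least a constant times $(\log L)^3$. For large $L$, Lemma A.3 gives

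$$s_L(\rho)\le m(r+1).\tag{11}$$

For (b), combine $\varphi_{m-1}^2\le L$ and $m\le L$ with (6). This gives $(m-1)\log(1/k)=O(\log L)$. By (4) and (11), $s_L(\rho)\le L^{\pi^2/(2\kappa)+o(1)}$.

For (a), consider any real sequence $z$ with $1-z=L^{-1+o(1)}$. Since $\kappa<\pi^2/2$, (4) gives $1-k=o(1-z)$. So eventually $z<k$, and $(1-kz)/(k-z)\to1$. The integral in (5) lies between $k^{-1}\operatorname{artanh}\sqrt{kz}$ and $\operatorname{artanh}\sqrt{z/k}$, and both are asymptotic to $\frac12\log L$. Hence $\theta(z)\to\kappa/\pi$ and $\varphi(z)\to\tan(\kappa/\pi)$.

For integers $t=L^{1+o(1)}$, take $z_1=e^{-1/(t\log L)}$ and $z_2=e^{-(\log L)/t}$. The coefficients of $\varphi$ are positive, so

$$\varphi(z_2)-(z_2/z_1)^t\varphi(z_1)\le f_t\le z_1^{-t}\varphi(z_1).$$

Thus $f_t\to\tan(\kappa/\pi)$. Taking $t=L$ shows that $S_m\asymp m$, so $m\asymp L/(\log L)^5$. Taking $t=\lfloor m/\log L\rfloor$ and $t=m$, and using that $f_t$ is increasing, gives $S_m/m\to1+\tan^2(\kappa/\pi)$. By (11),

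$$s_L(\rho)/L\le(1+1/r)\,m/S_m\to\cos^2(\kappa/\pi).\qquad∎$$

**Proof of Theorem 4.1(i).** With probability at least $1-\alpha$, all $L+1$ intervals cover their targets. Under $H_0$, Lemma 2.1, (2) and $|\mathbf 1^T\mathbf b|/\sqrt L\le\|\mathbf b\|$ then rule out (3). This gives the level.

Let $\sigma^2=\operatorname{var}(Y-D\beta_0\mid\mathbf Z)$. For a unit vector $\mathbf v$, the squared standard error of $\mathbf v^T\hat{\mathbf b}$ is distributed as

$$\sigma^2\,\mathbf v^T\boldsymbol\Sigma^{-1}\mathbf v\ \frac{\chi^2_{n-L}/(n-L)}{\chi^2_{n-L+1}}.$$

Since $n-L\ge L$, the $t$ quantile is $O(\sqrt{\log L})$. For large $L$, chi-squared tail bounds show that, with probability at least $1-\alpha$, every interval has length at most $\ell=C'\sigma\sqrt{(\log L)/n}$ for a constant $C'$.

At a favorable law, $\mathbf b=\Delta\mathbf 1$ with $\Delta=(\beta^*-\beta_0)\gamma_0$. Let $a\ge1$ be the multiplier in (3). On both events above, the test rejects if $|\Delta|\sqrt L-\ell>a(|\Delta|+\ell)$. This holds when $a\le\sqrt L/2$ and $|\Delta|\sqrt L>4a\ell$. For large $C$, these follow from $L\lambda^s\ge C$ and $\Lambda\ge C\lambda^{-s}\log L$. ∎

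**Proof of Theorem 4.1(ii).** We construct many null laws close to one favorable law and bound the chi-squared divergence of their mixture. Write $N_0=L\lambda^s$. Implied constants depend only on $\rho$.

*Step 1: the instruments.* Use Lemma A.2 with $\rho$ and $m=s$. Take the weights $G_i$ in (9) with $\sum_iG_i^2=L$, so that $x^2\asymp N_0$ by (10). Put $u_0=\sum_iG_iX_i$, and round the $G_i^2$ to integers $L_i$ that sum to $L$.

Let $M+1$ be the largest power of two not exceeding $x$. Remove between $M$ and $2M$ places from the block of $W_0$, so that its new size $N$ is a multiple of $M+1$. With these block sizes, build the blocks as in (8), but with $L_i^{-1/2}$ in place of $G_i/L_i$.

Repeating the rows of a Sylvester–Hadamard matrix gives orthonormal vectors $\mathbf h_1,\ldots,\mathbf h_M\in\{\pm N^{-1/2}\}^N$ that are orthogonal to $\mathbf 1$. Let $\eta_l$ be the inner product of $\mathbf h_l$ with the block of $W_0$. The $\eta_l$ are independent standard Normal variables, independent of $\mathbf X$. Fill $M$ of the removed places with

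$$Z^{(l)}=\rho\eta_l+\sqrt{1-\rho^2}\,\eta_l',$$

where the $\eta_l'$ are new independent standard Normal variables. Fill the rest with further independent standard Normal variables.

Each eigenvalue of $\boldsymbol\Sigma$ is $1$, $1\pm\rho$ or an eigenvalue of $\operatorname{cov}(\mathbf X)$. So $\|\boldsymbol\Sigma-\mathbf I\|\le\rho$.

The squared rounding errors $(\sqrt{L_i}-G_i)^2$ are at most $4$ for $W_0$, zero for the other $W_t$, and $O(\lambda^t)$ for $V_t$. Including the at most $2M$ added instruments, we obtain

$$\operatorname{var}(\mathbf 1^T\mathbf Z-u_0)=O(x).\tag{12}$$

*Step 2: the null laws.* Let $\widetilde W$ be the innovation of $W_0$ in $\mathbf X$, with variance $\tau\le2$. By Lemma A.2, $u_0-x\widetilde W$ is a combination of the innovations of the single instruments $W_1,\ldots,W_{s-1}$.

For each $l$, order the instruments as follows. First come the blocks preceding that of $W_0$. Next come the members of the block of $W_0$ at which $\mathbf h_l$ is positive, then $Z^{(l)}$, and then all the others.

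The variable $W_0+\eta_l$ is $2N^{-1/2}$ times the sum of those members. So $\widetilde W+\eta_l$ lies in the span of the predecessors of $Z^{(l)}$. With each of those members, $Z^{(l)}$ has covariance $\rho N^{-1/2}$ and $\widetilde W+\eta_l$ has covariance $(1+\tau)N^{-1/2}$. Both are uncorrelated with the earlier blocks. The innovation of $Z^{(l)}$ is therefore

$$Z^{(l)}-\frac{\rho}{1+\tau}(\widetilde W+\eta_l)=-\frac{\rho}{1+\tau}(\widetilde W+r_l),\qquad r_l=\eta_l-\frac{1+\tau}{\rho}Z^{(l)}.$$

So $u_l=u_0+xr_l$ is a combination of $s$ innovations. The $r_l$ are independent, with a common variance $v=O(1)$.

For a linear combination $f$ of the instruments, let $P_f$ be the law of $n$ observations from

$$D=\mathbf 1^T\mathbf Z+\xi,\qquad Y=D\beta_0+\delta f+\varepsilon,$$

where $\xi$ and $\varepsilon$ are standard Normal and independent of each other and of $\mathbf Z$. By Lemma 2.1, the laws $P_{u_1},\ldots,P_{u_M}$ satisfy the null. The law $P_{\mathbf 1^T\mathbf Z}$ is favorable, with $\beta^*=\beta_0+\delta$ and $\Lambda=nL\delta^2$. Choose $n\delta^2=c(\log N_0)/N_0$, which gives the stated value of $\Lambda$.

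*Step 3: the distances.* By (12), the Kullback–Leibler divergence between $P_{\mathbf 1^T\mathbf Z}$ and $P_{u_0}$ is $O(n\delta^2x)=O(N_0^{-1/2}\log N_0)$.

Let $\mu=\delta^2x^2v$. Since $M\asymp N_0^{1/2}$, a small $c$ ensures $n\mu\le\frac14\log M$, and hence $\mu\le1/4$. For one observation, the likelihood ratios of $u_l$ and $u_{l'}$ against $u_0$ have inner product $E\exp(\delta^2x^2r_lr_{l'})$. This equals $(1-2\mu)^{-1/2}$ if $l=l'$ and $(1-\mu^2)^{-1/2}$ otherwise. Therefore

$$\chi^2\Big(\frac1M\sum_{l=1}^MP_{u_l},\,P_{u_0}\Big)\le\frac{e^{2n\mu}}M+e^{n\mu^2}-1\le M^{-1/2}+e^{(\log M)^2/n}-1.$$

Because $n\ge N_0$, both divergences tend to zero as $N_0\to\infty$, uniformly in $n$, $L$ and $s$. For large $C$, the favorable law is thus within total variation distance $\alpha$ of a mixture of null laws with the same $\boldsymbol\Sigma$. Every level $\alpha$ test has power at most $2\alpha$ there. ∎
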